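\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\V}{\mathcal V}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Risk}{\mathfrak R}

\title{The Price of Balance:\\ From Variance Reduction to Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knowing the marginal distributions of multimodal data lowers the asymptotic variance with which a mean can be estimated. We determine how many joint observations any estimator needs before this gain is realized. For two modalities with $m$ symbols each, we find the minimax sample complexity up to absolute constants, simultaneously in $m$, the accuracy, the spectral gap $\gamma$, and the number $k$ of balancing iterations whose variance is to be matched. At fixed accuracy it is $m\min\{k,1/\gamma,m^2\}$. With three modalities, the cost of the full gain jumps to $m\exp(\Theta(\min\{\gamma^{-1/2},m\}))$. The cubic and exponential worst cases occur even for uniform marginals. A single unbiased, tuning-free, linear-time estimator attains all of these rates. When two marginals are known only through $N\gg n$ unpaired samples, the threshold for the number $n$ of pairs is $\min\{\sqrt{mN},m^3\}$.
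\end{abstract}

\section{Introduction}

In multimodal learning, observations of a single modality are plentiful and joint observations are scarce. The marginal distributions may therefore be known much more precisely than the joint one. Data balancing, also called raking or Sinkhorn scaling, uses this knowledge by rescaling the empirical distribution until it fits the marginals. \citet{liu} identified this operation inside several self-supervised methods and showed that it reduces variance.

Their result can be stated as follows. Let $P$ be a distribution on $\X\times\Y$, where each alphabet has $m$ symbols and the marginals $P_X,P_Y$ are known. The goal is to estimate $\varphi=P(h)=\E_P[h(X,Y)]$, for $\|h\|_\infty\le1$, from $n$ independent pairs. Let $\mu_X,\mu_Y$ be the conditional mean operators, and put $\C_j=\Id-\mu_X$ for odd $j$ and $\C_j=\Id-\mu_Y$ for even $j$. For large $n$, the estimator $\varphi_n^{(k)}$ obtained from $k$ balancing iterations satisfies
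\begin{equation}\label{eq:liu}
n\,\E(\varphi_n^{(k)}-\varphi)^2\le\sigma_k^2+\tilde O\Big(\frac{m^4k^6}{p_\star^4\sqrt n}\Big),\qquad \sigma_k^2:=\Var(\C_1\cdots\C_kh),
\end{equation}
where $p_\star\le1/m$ is the smallest marginal probability \citep[Appendix D.4]{liu}. As $k\to\infty$, $\sigma_k^2$ tends to the semiparametric efficiency bound $\sigma_\infty^2$ of \citet{brw}, at a rate set by the spectral gap $\gamma$ of the conditional mean operators.

The variances $\sigma_k^2$ describe what marginal information is worth in the limit. They do not say when that value can be collected. For $k\ge2$, the remainder in \eqref{eq:liu} falls below $\eps$ only when $n\gtrsim m^{16}k^{12}/\eps^2$, whereas the motivating applications have large, long-tailed vocabularies. This requirement could come from the analysis, from the algorithm, or from the problem itself. We therefore ask: \emph{how many joint observations are needed before any estimator has normalized risk at most $\sigma_k^2+\eps$?}

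Counting parameters suggests $m/\eps$, since each modality supplies $m$ linear constraints. This is wrong by a polynomial factor for two modalities, and by an exponential factor for three.

\paragraph{Contributions.}
Section~\ref{sec:examples} describes the obstructions through three examples. Section~\ref{sec:theory} states the main results. With $\ell=\log(1/\eps)$ and
\begin{equation}\label{eq:Lambda}
\Lambda:=\min\Big\{m,\ k,\ \sqrt{k\ell},\ \frac{\ell}{\sqrt\gamma}\Big\},
\end{equation}
the minimax sample complexity is $\Theta(m\Lambda^2/\eps)$ for two modalities. For three or more modalities and $k=\infty$, it is $(m/\eps)e^{\Theta(\Lambda)}$. Neither formula involves $p_\star$. The upper bounds come from one oracle inequality for one estimator, and the lower bounds hold for all estimators. Section~\ref{sec:unpaired} replaces the known marginals by unpaired samples. All proofs are in the appendices.

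\section{Data Balancing with Few Pairs}\label{sec:examples}

The following examples are informal versions of the constructions in Appendix~\ref{app:lower}. In each of them, $h$ agrees on the support of $P$ with a sum of functions of single modalities. Hence $\sigma_\infty^2=0$, and the marginals would determine $\varphi$ if the support were known.

\paragraph{Example 1: Rare Symbols.}
Let about $m$ symbols of $\X$ have probability $1/(2n)$ each. Each is always paired with $y_-$ or always paired with $y_+$, and we do not know which. A constant fraction of them never appears in the sample, so the total mass they send to $y_+$ is uncertain by about $\sqrt m/n$. If $h$ measures this mass, the normalized risk is of order $m/n$.

\paragraph{Example 2: Long Chains.}
Now join $y_-$ to $y_+$ by a path of $2J$ cells of the table, and let $h$ alternate between $+1$ and $-1$ along it. The marginal constraints force every cell of the path to absorb the uncertain mass, with alternating signs. This multiplies the error by $J$, and the normalized risk becomes $mJ^2/n$. Such a path has spectral gap about $J^{-2}$, is resolved by about $J^2$ balancing iterations, and fits in the table when $J\lesssim m$. These facts account for the terms $1/\gamma$, $k$ and $m^2$.

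\paragraph{Example 3: A Third Modality.}
In a two-way table, a displaced unit of mass can travel but cannot grow. In a three-way table it can. Consider the cells $(x',y,z)$, $(x,y,0)$ and $(x,0,z)$, where $y$ and $z$ occur nowhere else. Adding mass $\delta$ to the first cell forces us to remove $\delta$ from each of the other two, which leaves $x$ short by $2\delta$. Repeating this $J$ times multiplies the error by $2^J$.

\section{Theoretical Analysis of Sample Complexity}\label{sec:theory}

\paragraph{Preliminaries.}
Let $Z_1,\dots,Z_n$ be independent draws from a distribution $P$ on $\X_1\times\dots\times\X_d$. Each alphabet has at most $m$ symbols, and the marginals are known and positive. Let $\V$ be the disjoint union of the alphabets, and let $\psi(z)\in\{0,1\}^\V$ indicate the $d$ symbols of the cell $z$. A \emph{potential} is a vector $\theta=(f_1,\dots,f_d)\in\mathbb R^\V$. It defines the additive function $\psi(z)^\top\theta=\sum_if_i(z_i)$, whose mean is known. For $\|h\|_\infty\le1$, put
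\[
L(\theta):=P\big((h-\psi^\top\theta)^2\big),\qquad \sigma_\infty^2:=\min_\theta L(\theta).
\]
The \emph{spectral gap} $\gamma(P)$ is the largest $\gamma\le1$ such that $\Var(\sum_if_i)\ge\gamma\sum_i\Var(f_i)$ for all potentials. For $d=2$ we write $\theta=(f,g)$. In this case $\gamma(P)=1-s_2$, where $s_2$ is the second singular value of the conditional mean operators.

The minimax excess risk and the sample complexity are
\begin{align*}
\Risk_n&:=\inf_{\hat\varphi}\ \sup_{\gamma(P)\ge\gamma,\ \|h\|_\infty\le1}\big\{n\,\E_P(\hat\varphi-\varphi)^2-\sigma_k^2(P,h)\big\},\\
n_\star&:=\min\{n_0:\Risk_n\le\eps\text{ for all }n\ge n_0\}.
\end{align*}
The estimator may be randomized and may use $h$, the marginals and $(m,k,\gamma)$. Taking $k=\infty$ asks for full efficiency, and taking $\gamma=0$ places no condition on $P$. Below, $c,C,\eps_0,\gamma_0$ are positive absolute constants, and $\Lambda$ is as in \eqref{eq:Lambda}.

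\begin{theorem}[Two modalities]\label{thm:two}
Let $d=2$, $m\ge2$, $k\in\{1,2,\dots,\infty\}$, $0\le\gamma\le1/3$ and $0<\eps\le\eps_0$. Then
\[
c\,\frac{m}{\eps}\,\Lambda^2\ \le\ n_\star\ \le\ C\,\frac{m}{\eps}\,\Lambda^2 .
\]
\end{theorem}

\begin{theorem}[Three or more modalities]\label{thm:three}
Let $d\ge3$, $m\ge4$, $k=\infty$, $0\le\gamma\le\gamma_0$ and $0<\eps\le\eps_0$. Then, with $C_d$ depending only on $d$,
\[
c\,\frac m\eps\,e^{c\Lambda}\ \le\ n_\star\ \le\ \frac m\eps\,e^{C_d\Lambda}.
\]
\end{theorem}

Theorem~\ref{thm:two} is sharp in all four parameters, including the logarithms. The variance of $k$ balancing iterations is available from $O(mk\ell/\eps)$ pairs, whatever the marginals. Full efficiency without assumptions costs $\Theta(m^3/\eps)$ pairs. The proof also shows that $\Risk_n>\eps$ for every $n$ between $1/\eps$ and the lower bound.

Theorem~\ref{thm:three} shows that the spectral gap plays a different role when $d\ge3$. On large alphabets the cost is $m\,\eps^{-\Theta(1/\sqrt\gamma)}$, so the gap enters the exponent of the accuracy.

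The lower bounds use rare symbols. For Theorem~\ref{thm:three} with $\gamma>0$ this is unavoidable: $L$ has a minimizer with $\|\theta\|_\infty\le1+(\gamma p_\star)^{-1/2}$, so Theorem~\ref{thm:oracle} below gives a cost polynomial in $m$, $1/\gamma$ and $1/p_\star$. The cubic and exponential worst cases, however, do not need rare symbols.

\begin{proposition}[Uniform marginals]\label{prop:uniform}
Let $k=\infty$, $\gamma=0$, $m\ge C$ and $\eps\le\eps_0$, and restrict every marginal to be uniform on $m$ symbols. Then $n_\star=\Theta(m^3/\eps)$ for $d=2$, and $n_\star=e^{\Theta(m)}/\eps$ for $d=3$.
\end{proposition}

\paragraph{From Exact Balance to Learned Potentials.}
Balancing aims to produce one joint distribution that fits both marginals and serves for every $h$. No method that always achieves this aim can attain Theorem~\ref{thm:two}.

\begin{proposition}[Exact balance]\label{prop:proper}
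Let $d=2$, $m\ge2$ and $n\ge Cm$. Let $\hat P$ be a probability measure with marginals $(P_X,P_Y)$, computed from the sample and the marginals only. Then there is a pair $(P,h)$ with $\gamma(P)\ge1/3$ and $\sigma_k=0$ for all $k$, such that $n\,\E(\hat P(h)-\varphi)^2\ge cm^2/n$.
\end{proposition}

Such methods need order $m^2$ pairs where order $m$ suffice. We instead learn a potential and use it as a control variate. Split the sample into folds of sizes $T=\lfloor n/2\rfloor$ and $n-T$. On each fold, with observations $Z_1',Z_2',\dots$, start from $\theta_0=0$ and compute
\begin{equation}\label{eq:sgd}
\theta_t=\theta_{t-1}+\frac1{8d}\big(h(Z_t')-\psi(Z_t')^\top\theta_{t-1}\big)\psi(Z_t'),\qquad \hat\theta=\frac1T\sum_{t=0}^{T-1}\theta_t .
\end{equation}
Let $\hat\theta^{(-i)}$ be the output of the fold that does not contain $Z_i$, and set
\begin{equation}\label{eq:est}
\hat\varphi_n:=\frac1n\sum_{i=1}^n\Big[h(Z_i)-\big(\psi(Z_i)-P(\psi)\big)^\top\hat\theta^{(-i)}\Big].
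\end{equation}
Here $P(\psi)$ is the vector of marginal probabilities. The estimator is linear in $h$, so it is a signed reweighting of the sample, and it applies coordinatewise to gradients. Since $\hat\theta=\sum_{t<T}(1-t/T)(\theta_t-\theta_{t-1})$, it takes $O(d(n+m))$ operations.

\begin{theorem}[Oracle inequality]\label{thm:oracle}
For every $d$, $P$, $\|h\|_\infty\le1$ and $n\ge2$, the estimator \eqref{eq:est} is unbiased and
\[
n\,\E(\hat\varphi_n-\varphi)^2\le\inf_\theta\Big\{L(\theta)+\frac{48\,dm}{n}\big(1+d\|\theta\|_\infty\big)^2\Big\}.
\]
\end{theorem}

The coefficient of $L(\theta)$ is exactly one, and the step size depends only on $d$. The same estimator therefore competes with every $k$ and adapts to $\gamma$.

\paragraph{From Learned Potentials to Sample Complexity.}
It remains to find how large a potential must be to come within $\eps$ of $\sigma_k^2$. For $d=2$, the potential behind $\C_1\cdots\C_kh$ is an expected alternating sum of $h$ along $k$ steps of a reversible random walk. The triangle inequality bounds it by $k$, but reversibility makes it sub-Gaussian at scale $\sqrt k$. Clipping it at level $\sqrt{k\ell}$ is harmless, because $f(x)+g(y)$ can be read as a difference of two values. This leads to potentials of size $O(\Lambda)$. Both the walk representation and the clipping step are special to two modalities. For $d\ge3$ we obtain potentials of size $e^{O(\Lambda)}$.

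The lower bounds come from the examples of Section~\ref{sec:examples}, with cell probabilities that decay geometrically along the chain. The decay allows a chain of length $\ell/\sqrt\gamma$ to have gap $\gamma$, which produces the matching logarithms.

\section{Unpaired Samples in Place of Marginals}\label{sec:unpaired}

Let $d=2$ and suppose that the marginals are unknown. Besides the $n$ pairs, we observe $N$ independent draws from each of $P_X$ and $P_Y$. With $\lambda=n/N$, the efficiency bound is \citep{berrett}
\[
\tau^2:=\min_{f,g}\big\{\Var(h-f-g)+\lambda\Var(f)+\lambda\Var(g)\big\}.
\]
Let $\Risk_{n,N}$ be the minimax value of $n\,\E(\hat\varphi-\varphi)^2-\tau^2$ over all $P$ and all $\|h\|_\infty\le1$.

\begin{theorem}\label{thm:unpaired}
Let $m\ge4$, $n\ge7$ and $N\ge Cn$, and put $x=mN/n^2$. Then
\[
c\min\Big\{1,\frac{m^3}n,x\Big\}\ \le\ \Risk_{n,N}\ \le\ C\min\Big\{1,\frac{m^3}n,x\log(e+1/x)\Big\}.
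\]
\end{theorem}

In this range, the excess risk vanishes if and only if $n\gg\min\{\sqrt{mN},m^3\}$. Thus $n\ll m^3$ pairs can make full use of at most about $n^2/m$ unpaired samples in the worst case.

\paragraph{Related Work.}
Raking goes back to \citet{deming}. \citet{brw} and \citet{peng} constructed estimators that are asymptotically efficient at a fixed distribution. \citet{albertus} and \citet{liu} gave finite-sample guarantees for the raking iterates. Our upper bounds concern a different estimator, with the same target variances. The closest construction is that of \citet{berrett}, who cross-fits a gradient-descent approximation of the efficient influence function. That work assumes smoothness and comparable sample sizes, and its lower bound is local and asymptotic. \citet{kim} combine paired and marginal data through optimal transport. To our knowledge, the minimax sample size needed to reach $\sigma_k^2$, $\sigma_\infty^2$ or $\tau^2$ has not been determined before.

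That an efficiency bound can be out of reach in moderate samples was stressed by \citet{robins}. \citet{mou} and \citet{zeng} quantify related effects in causal inference, and \citet{portier} give sufficient conditions for using a growing number of control variates. The contrast between two and three modalities has a counterpart in optimization, where three-way transportation polytopes are universal \citep{deloera}.

Several of our tools are standard. Cross-fitting is described in \citet{chernozhukov}. The analysis of \eqref{eq:sgd} follows the covariance method for averaged stochastic gradients \citep{bach,jain}. The tail bound for potentials uses the forward--backward martingale decomposition of \citet{lyons}, in the discrete form of \citet{naor}. The lower bounds use mixtures and Hellinger affinities \citep{tsybakov}.

\section{Conclusion}

We determined the sample size at which known marginals deliver their variance reduction. It is at most cubic in the alphabet size for two modalities and can be exponential for three, and one simple estimator attains the rates. The constants in the exponent of Theorem~\ref{thm:three} and the logarithm in Theorem~\ref{thm:unpaired} are not matched. Our results are worst-case statements about unstructured alphabets. They imply that a uniform guarantee of the full gain with $n\lesssim m$ must use further structure, such as a learned representation. Identifying that structure is a natural next step.

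\appendix

\section{Notation}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Description\\
\midrule
$d,\ m,\ n$ & Number of modalities, bound on alphabet sizes, number of joint samples.\\
$\V,\ \psi(z)$ & Set of all symbols, and incidence vector of the cell $z$.\\
$\theta,\ L(\theta)$ & A potential and its squared loss.\\
$\eps,\ \ell,\ \Lambda$ & Accuracy, $\log(1/\eps)$, and the quantity \eqref{eq:Lambda}.\\
$P_n,\ \mathbf 1_z$ & Empirical measure, and unit point mass at $z$.\\
$\|\cdot\|$ & Euclidean norm for vectors, $L^2(P)$ norm for functions.\\
$M,\ G,\ R$ & Size, gain and resistance of a switch family (Appendix~\ref{app:lower}).\\
\bottomrule
\end{tabular}
\end{center}
The constants $c$ and $C$ may change from line to line.

\section{Statistical Analysis of the Estimator}

This section proves Theorem~\ref{thm:oracle}. We first reduce the risk to the mean and variance of $\hat\theta$, and then bound the two together.

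\subsection{Intermediate Results}

\begin{lemma}\label{lem:cross}
Let $\bar\theta=\E\hat\theta$. The estimator \eqref{eq:est} is unbiased and
\[
n\,\E(\hat\varphi_n-\varphi)^2\le\Var_P(h-\psi^\top\bar\theta)+2\,\E\Var_P\big(\psi^\top(\hat\theta-\bar\theta)\big).
\]
\end{lemma}
\begin{proof}
The folds $A,B$ give independent copies $\hat\theta^A,\hat\theta^B$ of $\hat\theta$. Put
\[
U_A=\frac1n\sum_{i\in A}(\psi(Z_i)-P(\psi))^\top(\hat\theta^B-\bar\theta),
\]
and define $U_B$ symmetrically. Then $\hat\varphi_n-\varphi=[P_n-P](h-\psi^\top\bar\theta)-U_A-U_B$. Both $U_A$ and $U_B$ have conditional mean zero given either fold. They are therefore orthogonal to the first term, which is a function of $A$ plus a function of $B$. Finally, $\E U_A^2=|A|n^{-2}\,\E\Var_P(\psi^\top(\hat\theta-\bar\theta))$ and $(U_A+U_B)^2\le2U_A^2+2U_B^2$.
\end{proof}

The next lemma is stated for a general regression problem, since Appendix~\ref{app:unpaired} uses it again.

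\begin{lemma}\label{lem:sgd}
Let $(\psi_t,y_t)$ be independent copies of $(\psi,y)\in\mathbb R^D\times[-1,1]$ with $\|\psi\|^2\le d$. Put $L(\theta)=\E(y-\psi^\top\theta)^2$, $\Sigma=\E\psi\psi^\top$ and $\|\theta\|_\Sigma^2=\theta^\top\Sigma\theta$. Define $\hat\theta$ by \eqref{eq:sgd} with these examples. If $|y-\psi^\top\theta|\le\rho$ almost surely, then
\[
L(\E\hat\theta)+2\,\E\|\hat\theta-\E\hat\theta\|_\Sigma^2\le L(\theta)+\frac{8d\|\theta\|^2+8D\rho^2+1}{T}.
\]
\end{lemma}
\begin{proof}
Write $\eta=1/(8d)$, $\bar\theta_t=\E\theta_t$, $r_t=y-\psi^\top\bar\theta_t$, $g_t=\E[r_t\psi]$ and $\Delta_t=\|\bar\theta_t-\theta\|_\Sigma^2$. Sums over $t$ run from $0$ to $T-1$.

\emph{The mean.} We have $\bar\theta_{t+1}=\bar\theta_t+\eta g_t$. Expanding squares gives
\[
L(\bar\theta_t)+\Delta_t-L(\theta)=2g_t^\top(\theta-\bar\theta_t)=\frac{\|\bar\theta_t-\theta\|^2-\|\bar\theta_{t+1}-\theta\|^2}{\eta}+\eta\|g_t\|^2 .
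\]
Since $\eta\Sigma\preceq\Id$, we also have $L(\bar\theta_{t+1})\le L(\bar\theta_t)-\eta\|g_t\|^2$, so $\sum_t\eta\|g_t\|^2\le L(0)\le1$. Summing and using the convexity of $L$,
\begin{equation}\label{eq:mean}
L(\E\hat\theta)+\frac1T\sum_t\Delta_t\le L(\theta)+\frac{8d\|\theta\|^2+1}{T}.
\end{equation}

\emph{The variance.} Let $\zeta_t=\theta_t-\bar\theta_t$ and $\Gamma_t=\E\zeta_t\zeta_t^\top$. With $(\psi,y)$ the example used at step $t+1$,
\[
\zeta_{t+1}=(\Id-\eta\psi\psi^\top)\zeta_t+\eta(r_t\psi-g_t).
\]
Hence $\E[\zeta_{t+u}\mid\zeta_t]=(\Id-\eta\Sigma)^u\zeta_t$. With $F=\Id-(\Id-\eta\Sigma)^T$, it follows that
\begin{equation}\label{eq:var0}
\E\|\hat\theta-\E\hat\theta\|_\Sigma^2\le\frac2{T^2}\sum_t\sum_{u=0}^{T-1}\tr\big(\Sigma(\Id-\eta\Sigma)^u\Gamma_t\big)=\frac{2}{\eta T^2}\sum_t\tr(F\Gamma_t).
\end{equation}
The map $\mathcal T(B)=\E[(\Id-\eta\psi\psi^\top)B(\Id-\eta\psi\psi^\top)]$ preserves the semidefinite order, and $\mathcal T(\Id)\preceq\Id-\eta\Sigma$. Since $\zeta_t$ is centered and independent of the next example,
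\[
\Gamma_{t+1}\preceq\mathcal T(\Gamma_t)+\eta^2\E[r_t^2\psi\psi^\top].
\]
Now $r_t^2\le2\rho^2+2(\psi^\top(\bar\theta_t-\theta))^2$. By induction, $\Gamma_t\preceq2\eta\rho^2\Id+B_t$, where $B_0=0$ and
\[
B_{t+1}=\mathcal T(B_t)+2\eta^2\E\big[(\psi^\top(\bar\theta_t-\theta))^2\psi\psi^\top\big].
\]
Taking traces gives $\tr B_{t+1}\le\tr B_t-\eta\tr(\Sigma B_t)+2\eta^2d\Delta_t$, so $\sum_t\tr(\Sigma B_t)\le2\eta d\sum_t\Delta_t$. In \eqref{eq:var0}, use $0\preceq F\preceq\Id$ for the multiple of the identity, and $F\preceq\eta T\Sigma$ for $B_t$. We obtain
\[
2\,\E\|\hat\theta-\E\hat\theta\|_\Sigma^2\le\frac{8D\rho^2}{T}+\frac{8\eta d}{T}\sum_t\Delta_t .
\]
Since $8\eta d=1$, adding this to \eqref{eq:mean} cancels the terms $\Delta_t$.
\end{proof}

\subsection{Proof of Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Bound the variances in Lemma~\ref{lem:cross} by second moments. Then apply Lemma~\ref{lem:sgd} with $D\le dm$, $\rho=1+d\|\theta\|_\infty$ and $T\ge n/3$, noting that $8d\|\theta\|^2+1\le8dm\rho^2$.
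\end{proof}

\section{From Balancing Iterations to Bounded Potentials}

This section constructs small potentials with nearly optimal loss, and deduces the upper bounds.

\subsection{Two Modalities}

Let $V_0,V_1,\dots$ be the random walk on $\V=\X\sqcup\Y$ that moves according to $P_{Y|X}$ and $P_{X|Y}$. Write $h(V_t,V_{t+1})$ for the value of $h$ on the cell formed by these two symbols. Define $u_0=0$ and
\[
u_j(w)=\E[A_j\mid V_0=w],\qquad A_j=\sum_{t=0}^{j-1}(-1)^th(V_t,V_{t+1}).
\]

\begin{lemma}\label{lem:walk}
For $k\ge1$, we have $\C_1\cdots\C_kh=h-u_k(X)-u_{k-1}(Y)$. Moreover $\|u_j\|_\infty\le j$, and if $V_0$ has law $P_X$ or $P_Y$, then
\[
\E e^{su_j(V_0)}\le e^{|s|+js^2/2}\quad\text{for all }s\in\mathbb R.
\]
\end{lemma}
\begin{proof}
The Markov property gives $u_{j+1}(X)=\mu_X(h-u_j(Y))$. Hence $(\Id-\mu_X)h=h-u_1(X)$ and
\[
(\Id-\mu_X)\big(h-u_j(Y)-u_{j-1}(X)\big)=h-u_{j+1}(X)-u_j(Y).
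\]
The same holds with $X$ and $Y$ exchanged, so the identity follows by induction. The uniform bound is immediate.

Each pair $(V_t,V_{t+1})$ forms a cell with law $P$. The conditional mean of $h(V_t,V_{t+1})$ is thus $u_1(V_t)$ given $V_0,\dots,V_t$, and it is $u_1(V_{t+1})$ given $V_{t+1},\dots,V_j$. Therefore
\[
W=A_j-\sum_{t<j}(-1)^tu_1(V_t),\qquad W'=A_j-\sum_{t<j}(-1)^tu_1(V_{t+1})
\]
are sums of $j$ martingale differences, in forward and in reversed time respectively. Each difference has conditional range at most $2$. By Hoeffding's lemma, $\E e^{sW}$ and $\E e^{sW'}$ are at most $e^{js^2/2}$. Adding the two definitions, the sums telescope:
\[
2A_j=W+W'+u_1(V_0)+(-1)^{j-1}u_1(V_j).
\]
The Cauchy--Schwarz inequality gives $\E e^{sA_j}\le e^{|s|+js^2/2}$, and Jensen's inequality transfers this bound to $u_j(V_0)$.
\end{proof}

\begin{lemma}\label{lem:clip}
Clipping $f$ and $g$ to $[-B,B]$ increases $L(f,g)$ by at most $\|h\|_\infty^2\,P(\max\{|f(X)|,|g(Y)|\}>B)$.
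\end{lemma}
\begin{proof}
Clipping is odd, nondecreasing and $1$-Lipschitz. On each cell it therefore replaces $f+g=f-(-g)$ by $\alpha(f+g)$ for some $\alpha\in[0,1]$. By convexity, $(h-\alpha(f+g))^2\le(h-f-g)^2+h^2$. Cells on which neither value is clipped are unchanged.
\end{proof}

\begin{lemma}\label{lem:gap}
For $1\le k<\infty$, we have $0\le\sigma_k^2-\sigma_\infty^2\le s_2^{2(k-1)}$.
\end{lemma}
\begin{proof}
This is the usual rate for alternating projections. Starting from $r_0=h$, apply the two centering operators alternately, beginning with $\C_k$. Call the results $r_1,r_2,\dots$, so that $\|r_k\|^2=\sigma_k^2$. By von Neumann's theorem, $\|r_j\|^2$ decreases to $\sigma_\infty^2$.

Put $w_j=r_{j-1}-r_j$, so that $\|w_j\|^2=\|r_{j-1}\|^2-\|r_j\|^2$. For $j\ge2$, $w_j$ is a centered function of one modality. The conditional mean $\mu$ used at step $j+1$ annihilates $r_{j-1}$. Hence $w_{j+1}=\mu r_j=-\mu w_j$ and $\|w_{j+1}\|\le s_2\|w_j\|$. It follows that
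\[
\sigma_k^2-\sigma_\infty^2=\sum_{j>k}\|w_j\|^2\le s_2^{2(k-1)}\sum_{j\ge2}\|w_j\|^2\le s_2^{2(k-1)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:m}
For $d=2$, the loss $L$ has a minimizer with $\|\theta\|_\infty\le m$.
\end{lemma}
\begin{proof}
Given a minimizer, put $u=f$ on $\X$ and $u=-g$ on $\Y$, so that $f(x)+g(y)=u(x)-u(y)$. Sort the values of $u$. If two consecutive values differ by more than $1$, translate all values on one side of this interval until its length is $1$. On every affected cell, $u(x)-u(y)$ keeps its sign, and its magnitude decreases but stays at least $1\ge|h|$. The loss therefore does not increase. After all such intervals are treated, $u$ has range at most $2m-1$. Adding a constant to $u$ completes the proof.
\end{proof}

\subsection{Three or More Modalities}

\begin{lemma}\label{lem:many}
Let $d\ge3$.
\begin{enumerate}
\item[(a)] The loss $L$ has a minimizer with $\|\theta\|_\infty\le(d+1)^{dm/2}$.
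\item[(b)] If $\gamma(P)\ge\gamma>0$, then for each integer $q\ge1$ there is a potential with $\|\theta\|_\infty\le11^q$ and $L(\theta)\le\sigma_\infty^2+4e^{-4q\sqrt{\gamma/d}}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Form the matrix with rows $\psi(z)^\top$, for $z$ in the support of $P$. Keep a maximal set of $r\le dm$ independent columns, call the result $A$, and set the other coordinates of $\theta$ to zero. For a matrix of full column rank, the weighted least squares solution is a convex combination of the vectors $A_E^{-1}h_E$, where $E$ ranges over the sets of $r$ rows with $A_E$ invertible \citep{bental}. Since $|\det A_E|\ge1$, Cramer's rule and Hadamard's inequality bound every coordinate of these vectors by $(d+1)^{r/2}$.

(b) Let $\mu_i$ be the conditional mean given modality $i$, and let $\bar\mu=d^{-1}\sum_i\mu_i$. This self-adjoint operator fixes constants and vanishes on the orthogonal complement of the additive functions. If $F=\sum_if_i$ with each $f_i$ centered, then
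\[
\|F\|^2=\sum_i\langle\mu_iF,f_i\rangle\le\big(d\langle F,\bar\mu F\rangle\big)^{1/2}\,\gamma^{-1/2}\|F\|.
\]
So the spectrum of $\bar\mu$ on the additive functions lies in $[a,1]$, where $a=\gamma/d\le1/3$.

Let $\mathsf T_q$ be the Chebyshev polynomial of degree $q$, and put $p(x)=\mathsf T_q(\frac{1+a-2x}{1-a})/\mathsf T_q(\frac{1+a}{1-a})$. Then $p(0)=1$ and $|p|\le2e^{-2q\sqrt a}$ on $[a,1]$. The inner linear polynomial has absolute coefficient sum at most $5$. By the three-term recurrence, that of $p$ is at most $11^q$. As $\bar\mu$ contracts the supremum norm, $h-p(\bar\mu)h=\bar\mu\chi$ for a function with $\|\chi\|_\infty\le11^q$. The potential $f_i=\mu_i\chi/d$ has loss $\|p(\bar\mu)h\|^2\le\sigma_\infty^2+4e^{-4q\sqrt a}$.
\end{proof}

\subsection{Proof of Main Results}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:two} and~\ref{thm:three}]
Note that $\Lambda\ge1$. For $d=2$, Theorem~\ref{thm:oracle} reduces the claim to finding $\theta$ with $L(\theta)\le\sigma_k^2+\eps/2$ and $\|\theta\|_\infty\le C\Lambda$. We treat the four terms of $\Lambda$ in turn.

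Lemma~\ref{lem:m} gives a potential of size $m$, and Lemma~\ref{lem:walk} gives one of size $k$. By Chernoff's bound, each of $|u_k(X)|$ and $|u_{k-1}(Y)|$ exceeds $B=1+\sqrt{2k\log(16/\eps)}$ with probability at most $\eps/8$. Lemma~\ref{lem:clip} then gives size $C\sqrt{k\ell}$ and loss at most $\sigma_k^2+\eps/4$. Finally, apply this last construction with $k'=1+\lceil\log(4/\eps)/(2\gamma)\rceil$ in place of $k$. The size is at most $C\ell/\sqrt\gamma$. By Lemma~\ref{lem:gap}, the loss is at most $\sigma_\infty^2+\eps/2\le\sigma_k^2+\eps/2$.

For $d\ge3$, use Lemma~\ref{lem:many}(a), or Lemma~\ref{lem:many}(b) with $q=\lceil\frac14\sqrt{d/\gamma}\log(8/\eps)\rceil$. One of them gives loss at most $\sigma_\infty^2+\eps/2$ and size at most $e^{C_d\Lambda}$. Apply Theorem~\ref{thm:oracle}.
\end{proof}

\section{Minimax Lower Bounds}\label{app:lower}

\subsection{Switch Families}

Fix $n$ and put $\delta=1/(2n)$. A \emph{switch family} consists of a test function $h$ and the measures
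\[
P_\omega=Q+\delta S_\omega v+\delta\sum_{i=1}^M\mathbf 1_{z_{i,\omega_i}},\qquad \omega\in\{-1,1\}^M,\quad S_\omega=\sum_i\omega_i ,
\]
subject to the following conditions.
\begin{itemize}
\item $Q$ is nonnegative with mass $1-M\delta$. The $2M$ cells $z_{i,\pm}$ are distinct and lie outside its support.
\item $v\neq0$ is a signed measure of total mass zero, supported within the support of $Q$. Its nonzero entries have magnitude at least $1/2$.
\item The marginals of $P_\omega$ do not depend on $\omega$, and neither does $P_\omega(h)-G\delta S_\omega$.
\end{itemize}
We call $G$ the \emph{gain} and $R=\sum_zv(z)^2/Q(z)$ the \emph{resistance}.

\begin{lemma}\label{lem:switch}
If $n\ge6MR$, then $M\delta|v|\le Q/6$, so each $P_\omega$ is a probability measure. Moreover, every estimator satisfies
\[
\max_\omega\ n\,\E_{P_\omega}(\hat\varphi-P_\omega(h))^2\ge\frac{MG^2}{16n}.
\]
\end{lemma}
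\begin{proof}
Where $v\ne0$, we have $Q\ge v^2/R\ge3M|v|/n=6M\delta|v|$. Also $R\ge1/4$, so $M\delta\le1/2$.

Draw $\omega$ uniformly. It suffices to show that the Bayes risk for estimating $S_\omega$ is at least $M/4$. An observation falls on switch $i$, that is, in $\{z_{i,+},z_{i,-}\}$, with probability $\delta$ whatever $\omega$ is. Condition on which observations fall on which switches, and on the signs of those switches. Let $S_0$ be the sum of these signs and let $M'$ be the number of unobserved switches. Then $S'=S_\omega-S_0$ is a sum of $M'$ independent uniform signs. Given $S'$, the remaining observations, of which there are at most $n$, are independent with law
\[
p_{S'}=\frac{Q+\delta(S_0+S')v}{1-M\delta}.
\]

Reveal also $s=|S'|$. The values $\pm s$ are then equally likely. If $p$ and $q$ are the corresponding laws of the remaining data, the Bayes risk is
\[
s^2\sum\frac{2pq}{p+q}\ge s^2\Big(\sum\sqrt{pq}\Big)^2,
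\]
by the Cauchy--Schwarz inequality. For one observation,
\[
H^2:=\sum_z\big(\sqrt{p_s(z)}-\sqrt{p_{-s}(z)}\big)^2\le2\sum_z\frac{(2\delta sv(z))^2}{2Q(z)}=\frac{s^2R}{n^2}.
\]
Hence $(\sum\sqrt{pq})^2\ge(1-H^2/2)^{2n}\ge1-s^2/(6M)$. Since $\E[S'^2\mid M']=M'$ and $\E[S'^4\mid M']\le3M'^2$, the Bayes risk is at least
\[
\E\Big[M'-\frac{M'^2}{2M}\Big]\ge\frac{\E M'}2=\frac M2(1-\delta)^n\ge\frac M4.\qedhere
\]
\end{proof}

\subsection{Two Modalities}

Consider a path with vertices $0,1,\dots,2J$, with the even ones in $\Y$ and the odd ones in $\X$. Let $e_j$ be the cell joining $j-1$ and $j$. Add \emph{leaves} $x_1^*,\dots,x_M^*$ to $\X$, and set
\begin{equation}\label{eq:path}
z_{i,-}=(x_i^*,0),\qquad z_{i,+}=(x_i^*,2J),\qquad h(e_j)=2v(e_j)=(-1)^{j-1},
\end{equation}
with $h=v=0$ elsewhere. The leaves send mass $\delta(M-S_\omega)/2$ to vertex $0$ and mass $\delta(M+S_\omega)/2$ to vertex $2J$. The term $\delta S_\omega v$ cancels this dependence on $\omega$, so the marginals are fixed. The gain is $G=J$. The support of each $P_\omega$ is a tree, on which every function is additive. Hence $\sigma_\infty=0$.

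\begin{lemma}\label{lem:path}
Let $\kappa>0$ and $\bar\kappa=\min\{\kappa,1\}$. Let $Q$ be supported on the path, with $Q(e_j)\propto e^{-4\kappa j}$. If $M/n\le\bar\kappa^2e^{-8\kappa J}/12$, then $n\ge6MR$, and every $P_\omega$ satisfies
\[
s_2\le1/\cosh\kappa,\qquad \gamma(P_\omega)\ge\bar\kappa^2/3.
\]
\end{lemma}
\begin{proof}
We use $1-e^{-4\kappa}\ge1-e^{-\kappa}\ge\bar\kappa/2$. The smallest weight $q=Q(e_{2J})$ is at least $\frac14\bar\kappa e^{4\kappa-8\kappa J}$. Therefore
\begin{equation}\label{eq:small}
M/n\le\bar\kappa e^{-4\kappa}q/3 .
\end{equation}
Summing a geometric series gives $R\le1/(2\bar\kappa q)\le n/(6M)$.

By \eqref{eq:small}, $|P_\omega(e_j)-Q(e_j)|\le\bar\kappa q/12$, so $e^{-\kappa}\le P_\omega(e_j)/Q(e_j)\le e^\kappa$. The leaves have total mass at most $e^{-4\kappa}q$. Root the tree at $0$. At every other vertex, the total mass of the edges to its children is then at most $e^{-2\kappa}$ times the mass of the edge to its parent.

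Let $\mathsf K$ be the transition matrix of the walk, and let $F=e^{\kappa\cdot\mathrm{depth}}$. At a non-root vertex with child-to-parent mass ratio $r\le e^{-2\kappa}$,
\[
\frac{\mathsf KF}{F}=\frac{e^{-\kappa}+re^{\kappa}}{1+r}\le\frac1{\cosh\kappa}.
\]
So the nonnegative matrix obtained from $\mathsf K$ by deleting the root has spectral radius at most $1/\cosh\kappa$. The walk is reversible, and its second largest eigenvalue is $s_2$. Cauchy interlacing gives $s_2\le1/\cosh\kappa$. The bound on the gap follows from $\cosh\kappa\ge1+\bar\kappa^2/2$.
\end{proof}

\subsection{Three Modalities}

Fix integers $I,J\ge1$. Put $K=I+J$ and $D_j=2^{\max\{j-I,0\}}$. We use the following cells and values of $2v$:
\begin{center}
\begin{tabular}{lll}
\toprule
Cell & Range & $2v$\\
\midrule
$\mathsf o=(0,0,0)$ & & $-1$\\
$\mathsf a_j=(j,j-1,0)$ & $1\le j\le I$ & $D_K/D_j$\\
$\mathsf a_j=(j,j-1,j-1)$ & $I<j\le K$ & $D_K/D_j$\\
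$\mathsf b_j=(j,j,0)$ & $1\le j<K$ & $-D_K/D_{j+1}$\\
$\mathsf c_j=(j,0,j)$ & $I\le j<K$ & $-D_K/D_{j+1}$\\
\bottomrule
\end{tabular}
\end{center}
Add leaves $y_1^*,\dots,y_M^*$ to the second modality, with $z_{i,+}=(0,y_i^*,0)$ and $z_{i,-}=(K,y_i^*,0)$. The alphabets consist of the symbols that occur, so each has size at most $K+M$.

The first marginal of $2v$ is $\mathbf 1_K-\mathbf 1_0$, so $v$ has total mass zero. The other two marginals vanish at each symbol $j\ge1$, because $\mathsf a_{j+1}$ cancels $\mathsf b_j$ and $\mathsf c_j$ respectively. They therefore vanish at $0$ too. Thus the marginals of $P_\omega$ are fixed.

Let $h=1$ on $\mathsf a_1,\dots,\mathsf a_I$ and $h=0$ elsewhere. The gain is $G=v(h)=I2^{J-1}$. List the cells in the order $\mathsf o,\mathsf a_1,\mathsf b_1,\mathsf c_1,\mathsf a_2,\dots$, omitting those that do not exist, and put the switch cells last. Each cell in the support of $P_\omega$ then contains a symbol that has not appeared earlier. So every function on the support is additive, and $\sigma_\infty=0$.

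\begin{lemma}\label{lem:gadget}
Suppose $M\le n/2$. Let $Q$ give mass $q_j=e^{-2j/I}/(12ID_j^2)$ to each of $\mathsf a_j,\mathsf b_j,\mathsf c_j$, and its remaining mass to $\mathsf o$. Then $R\le CG^2e^{2J/I}$. If $n\ge6MR$, then $\gamma(P_\omega)\ge\gamma_0/I^2$ for all $\omega$, where $\gamma_0>0$ is an absolute constant.
\end{lemma}
\begin{proof}
We have $3\sum_jq_j\le1/8$, so $Q(\mathsf o)\ge1/2$. Hence
\[
R\le\frac12+\frac34\sum_{j=1}^K\frac{D_K^2}{D_j^2q_j}=\frac12+9I4^J\sum_{j=1}^Ke^{2j/I}\le CG^2e^{2J/I}.
\]

By Lemma~\ref{lem:switch}, $P_\omega$ lies between $5Q/6$ and $7Q/6$ on the support of $Q$, and $M\delta\le q_K/3$. In the first and third modalities, each symbol $j\ge1$ therefore has probability at most $Cq_j$.

Let $F=f_1+f_2+f_3$. Subtracting constants changes no variance, so assume $f_1(0)=f_2(0)=f_3(0)=0$. Put $\mathcal E=P_\omega(F^2)$. As $F(\mathsf o)=0$, the Cauchy--Schwarz inequality gives $\Var(F)\ge P_\omega(\mathsf o)\mathcal E\ge\mathcal E/3$. From the table, $f_1(1)=F(\mathsf a_1)$ and
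\[
f_1(j+1)=\frac{D_{j+1}}{D_j}f_1(j)+F(\mathsf a_{j+1})-F(\mathsf b_j)-F(\mathsf c_j),
\]
where the last term is absent for $j<I$. The sequence $\tilde f_j=\sqrt{q_j}f_1(j)$, with $\tilde f_0=0$, thus satisfies $\tilde f_{j+1}=e^{-1/I}\tilde f_j+\xi_j$. Here $\sum_j\xi_j^2\le C\mathcal E$, because $q_{j+1}\le q_j$. Young's convolution inequality gives
\[
P_\omega(f_1^2)\le C\sum_j\tilde f_j^2\le\frac{C\mathcal E}{(1-e^{-1/I})^2}\le CI^2\mathcal E .
\]
The same bound holds for $f_3$, because $f_3(j)=F(\mathsf c_j)-f_1(j)$. It then holds for $f_2=F-f_1-f_3$. Hence $\sum_i\Var(f_i)\le CI^2\Var(F)$.
\end{proof}

\subsection{Proof of Main Results}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:two}]
Let $\eps\le e^{-16}$. Take any positive integers $M\le m/2$, $J\le\max\{1,\Lambda/100\}$ and $n$ such that
\begin{equation}\label{eq:window}
32\eps\le MJ^2/n\le128\eps .
\end{equation}
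Use the family \eqref{eq:path}, whose alphabets have size at most $J+M\le m$, with $\kappa=\ell/(16J)$. Then $\bar\kappa\ge1/J$ and $e^{-8\kappa J}=\sqrt\eps$. Since $128\eps\le\sqrt\eps/12$, Lemma~\ref{lem:path} applies. By Lemma~\ref{lem:switch}, every estimator has normalized risk at least $2\eps$ at some $P_\omega$. It remains to check that $\gamma(P_\omega)\ge\gamma$ and $\sigma_k^2<\eps$.

Suppose $\Lambda\ge100$. Then $k\ge2$ and $\kappa\ge6\ell/\Lambda$. By the definition of $\Lambda$, this gives $\kappa^2\ge36\gamma$ and $k\min\{\kappa,\kappa^2\}\ge6\ell$. The first inequality and $\gamma\le1/3$ give $\bar\kappa^2/3\ge\gamma$. For finite $k$, Lemma~\ref{lem:gap} and the bound $\log\cosh\kappa\ge\min\{\kappa,\kappa^2\}/3$ give
\[
\sigma_k^2\le(\cosh\kappa)^{-k}\le\eps^2.
\]
For $k=\infty$ we have $\sigma_k=0$.

Suppose $\Lambda<100$. Then $J=1$ and $\kappa\ge1$, so the gap is at least $1/3$. Change the test function to $h(z_{i,\pm})=\pm1$, with $h=0$ on the path. The gain is still $1$. On the support of $P_\omega$, $h$ is now a function of $X$, so $\sigma_k=0$ if $k$ is odd or infinite. For even $k$, exchange the two modalities.

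Thus $\Risk_n>\eps$ whenever \eqref{eq:window} holds. Increasing $M$ or $J$ by one multiplies $MJ^2$ by at most $4$. The admissible values of $n$ therefore include every integer between $1/\eps$ and $cm\Lambda^2/\eps$. The largest choice of $M$ and $J$ gives $n_\star\ge cm\Lambda^2/\eps$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:three}]
Modalities beyond the third may have a single symbol, so let $d=3$. Use Lemma~\ref{lem:gadget} with
\[
I=\Big\lfloor\min\Big\{\frac m4,\sqrt{\frac{\gamma_0}\gamma}\Big\}\Big\rfloor,\quad
J=\Big\lfloor\min\Big\{\frac m4,\frac{I\ell}4\Big\}\Big\rfloor,\quad
M=\Big\lfloor\frac m2\Big\rfloor,\quad n=\Big\lfloor\frac{MG^2}{32\eps}\Big\rfloor .
\]
For small $\eps_0$ we have $I,J\ge1$, $K+M\le m$, $M\le n/2$ and $J\ge c\Lambda$. Also $R\le CG^2/\sqrt\eps$, so $n\ge6MR$. Each $P_\omega$ has gap at least $\gamma$ and $\sigma_\infty=0$. Lemma~\ref{lem:switch} gives $\Risk_n\ge2\eps$. Hence $n_\star>n\ge cm4^J/\eps$.
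\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
The upper bounds are special cases of Theorems~\ref{thm:two} and~\ref{thm:three}. For the lower bounds, we embed a light switch family in a table with uniform marginals. Let $M=I=J=\lfloor m/100\rfloor$.

\emph{A light family.} For $d=2$, take the cells, $v$ and $h$ of \eqref{eq:path}. For $d=3$, take those of the preceding construction, but replace the third coordinate of $\mathsf b_j$ and $\mathsf a_{j+1}$ by $j$ for $1\le j<I$. This preserves the marginals of $v$, the gain and additivity. Then exchange the first two modalities, so that in both cases the leaves lie in the first one.

Let $\Delta$ be the largest marginal mass of $|v|$ at a symbol. For $d=2$ we have $\Delta=1$ and $\|v\|_1=J$. For $d=3$ we have $1\le\Delta\le C2^J$ and $\|v\|_1\le CI2^J$. Take $Q=|v|/(2m\Delta)$. In both cases $R=2m\Delta\|v\|_1\le CG^2$. Put $n=\lfloor MG^2/(64\eps)\rfloor$, so that $n\ge6MR$ for small $\eps_0$.

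As in Lemma~\ref{lem:switch}, $M\delta|v|\le Q/6$, and so $M\delta\le1/(12m)$. The measures $P_\omega$ are then nonnegative, with marginal masses at most $7/(12m)+M\delta\le1/m$. On their supports $h=\psi^\top\theta_\omega$. We may choose $\theta_\omega$ to depend on $\omega$ only at the leaves, where its two possible values differ by $2G$. Write $P_+$ and $\theta_+$ for the case $\omega=(1,\dots,1)$.

\emph{Equal marginals.} Use the disjoint union $\V$ as the alphabet of every modality. Add to $P_\omega$ the $d-1$ nontrivial cyclic coordinate shifts of $P_+$. In each modality, these $d$ copies use disjoint sets of symbols, and all $d$ marginals of their sum are equal. Let the second copy be the one whose leaves lie in the second modality.

Define the test function to be $h$ on the first copy, $-h$ on the second, and $0$ on all other cells. It does not depend on $\omega$. It is fitted exactly by using the potential $\theta_\omega$ on the first copy, $-\theta_+$ on the second, and $0$ on the third. On a diagonal cell $(w,\dots,w)$, these potentials sum to $\theta_\omega(w)-\theta_+(w)$. This is zero unless $w$ is a leaf.

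\emph{The leaves.} Split each leaf $w$ into symbols $w_0,\dots,w_{64}$. The first copy uses $w_0$ and the other copies use $w_{64}$. Add mass $\delta$ on each cell $(w_{l+1},w_l,\dots,w_l)$ for $0\le l<64$. Every $w_l$ now has mass $\delta$ in every modality. Set $f_1(w_l)=-f_2(w_l)=u_l$ and $f_3(w_l)=0$, where $u_l$ interpolates linearly from $u_0=\theta_\omega(w)$ to $u_{64}=\theta_+(w)$. The potentials now sum to zero on every diagonal cell. The residual on each new cell is at most $2G/64$ in magnitude.

\emph{Uniform marginals.} At most $72M\le m$ symbols are in use. Add unused symbols with potential zero to reach $m$, and add mass on the diagonal to make all marginals uniform. The added masses do not depend on $\omega$. The result is a switch family with the same gain and resistance, and
\[
\sigma_\infty^2\le64M\delta\Big(\frac{2G}{64}\Big)^2=\frac{MG^2}{32n}.
\]
By Lemma~\ref{lem:switch}, the excess risk is at least $MG^2/(32n)\ge2\eps$. Hence $n_\star\ge cMG^2/\eps$, where $G=J$ for $d=2$ and $G=I2^{J-1}$ for $d=3$.
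\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:proper}]
Use Lemma~\ref{lem:path} with $J=\kappa=1$ and $M=\lfloor m/2\rfloor$. Let $h_\omega$ be the indicator of the cells $z_{i,-\omega_i}$, $1\le i\le M$. It vanishes on the support of $P_\omega$, so $\varphi=\sigma_k=0$. Since $\Y=\{0,2\}$, the marginal constraint forces $\hat P(z_{i,+})+\hat P(z_{i,-})=\delta$.

Flipping one sign changes $P_\omega$ by $2\delta=1/n$ in total variation. The two samples can therefore be coupled to agree with probability $(1-1/n)^n\ge1/4$. For uniform $\omega$, this gives $\E\hat P(z_{i,-\omega_i})\ge\delta/8$ for each $i$. Thus $\E\hat P(h_\omega)\ge M/(16n)$. By Jensen's inequality, some $\omega$ satisfies $n\,\E_{P_\omega}[\hat P(h_\omega)^2]\ge M^2/(256n)$.
\end{proof}

\section{Estimated Marginal Distributions}\label{app:unpaired}

\begin{proof}[Proof of Theorem~\ref{thm:unpaired}]
\emph{Lower bound.} Let $\lambda\le1/1792$. Take positive integers $M\le m/2$ and $J\le\min\{m/4,(1792\lambda)^{-1/2}\}$ with $MJ^2\le n/7$. Use the family \eqref{eq:path} with $Q(e_j)=3JM/n$, so that $R=n/(6M)$. Put the remaining mass on a cell $(x_0,0)$, where $x_0$ is a new symbol and $h(x_0,0)=0$.

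The unpaired samples have the same law for all $\omega$, so they act only as randomization. Lemma~\ref{lem:switch} gives normalized risk at least $MJ^2/(16n)$.

The function $h$ is fitted exactly by potentials that are bounded by $2J$ and vanish at $x_0$ and $0$. The cells other than $(x_0,0)$ have total mass at most $7MJ^2/n$. Hence
\[
\tau^2\le\lambda\cdot8J^2\cdot\frac{7MJ^2}{n}\le\frac{MJ^2}{32n},
\]
and $\Risk_{n,N}\ge MJ^2/(32n)$. The largest admissible value of $MJ^2$ is at least $c\min\{n,m^3,m/\lambda\}$. This proves the lower bound.

\emph{An oracle inequality.} For $\theta=(b,f,g)$ with $b\in\mathbb R$, put
\[
L_\lambda(\theta)=P\big((h-b-f-g)^2\big)+\lambda P_X(f^2)+\lambda P_Y(g^2).
\]
Convert each pair $(X,Y)$ at random into one regression example. With probabilities proportional to $1,\lambda,\lambda$, the example fits $b+f(X)+g(Y)$ to $h(X,Y)$, fits $f(X)$ to $0$, or fits $g(Y)$ to $0$. Its squared loss is $L_\lambda/(1+2\lambda)$, and Lemma~\ref{lem:sgd} applies with $d=3$ and $D\le2m+1$. Use the resulting $(\hat f,\hat g)$ in \eqref{eq:est}, with $P(\psi)$ replaced by the unpaired empirical marginals.

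This replacement adds an error with conditional mean zero given the pairs and the randomization. By convexity, it adds at most $\lambda\,\E[P_X(\hat f^2)+P_Y(\hat g^2)]$ to the normalized risk. Split this quantity into its mean and variance parts, and add it to the bound of Lemma~\ref{lem:cross}. Lemma~\ref{lem:sgd} then gives, for every $\theta$,
\begin{equation}\label{eq:oracle2}
n\,\E(\hat\varphi-\varphi)^2\le L_\lambda(\E\hat\theta)+2(1+2\lambda)\,\E\|\hat\theta-\E\hat\theta\|_\Sigma^2\le L_\lambda(\theta)+\frac{Cm}{n}(1+\|\theta\|_\infty)^2 .
\end{equation}

\emph{Bounded potentials.} Fix $b=\varphi$. Centering $f$ and $g$ decreases each term of $L_\lambda$, so $\min_{f,g}L_\lambda(\varphi,f,g)=\tau^2$. Note that $|h-\varphi|\le2$.

Repeat the proof of Lemma~\ref{lem:m}, including $0$ among the sorted values. Shorten each interval longer than $2$ to length $2$ by moving the side that does not contain $0$. Neither the loss nor the penalty increases. So some minimizer has $\|\theta\|_\infty\le4m$, and \eqref{eq:oracle2} gives $\Risk_{n,N}\le Cm^3/n$.

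Next, define $u_j$ as in Lemma~\ref{lem:walk}, with $h-\varphi$ in place of $h$. Let $\pi_j=\lambda(1+\lambda)^{-j-1}$ for $j\ge0$, a geometric law with mean $1/\lambda$. Let $f$ and $g$ be the restrictions of $\sum_j\pi_ju_j$ to $\X$ and $\Y$. The recursion for $u_j$ gives
\[
(1+\lambda)f=\mu_X(h-\varphi-g),\qquad(1+\lambda)g=\mu_Y(h-\varphi-f).
\]
These are the normal equations, so $L_\lambda(\varphi,f,g)=\tau^2$. Lemma~\ref{lem:walk} implies $\|u_j\|_{L^p}\le C\sqrt{pj}$ for $p\ge1$, under either marginal. By Minkowski's and Jensen's inequalities, $f$ and $g$ have $L^p$ norms at most $C\sqrt{p/\lambda}$.

Take $p=\log(e+1/x)$ and clip at $B=eC\sqrt{p/\lambda}$. By Markov's inequality, clipping occurs with probability at most $2e^{-p}\le2x$. It decreases the penalty, so Lemma~\ref{lem:clip} gives $L_\lambda\le\tau^2+8x$. Since $m/(n\lambda)=x$, \eqref{eq:oracle2} yields $\Risk_{n,N}\le Cx\log(e+1/x)$. Finally, the empirical mean gives $\Risk_{n,N}\le1$.
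\end{proof}

\end{document}
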